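\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Strict}{\textsc{Strict}}
\newcommand{\Dom}{\textsc{Dominance}}
\newcommand{\Weak}{\textsc{Weak}}
\newcommand{\Simul}{\textsc{Simultaneous}}
\newcommand{\Resp}{\textsc{Response}}

\begin{document}

\title{The Complexity of Iterated Strategy Elimination for Every Finite Set of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite set of payoff pairs, and admit only those two-player normal form games whose entries belong to it. For every such set, and for each of five modes of iterated elimination by pure strategies, we show that deciding whether a given strategy can be eliminated is in $AC^0$, $NL$-complete, $P$-complete or $NP$-complete, and we say which. This refines Pauly's classification by the number of payoff values and settles its open cases. In particular, the three non-strict modes of dominance are $P$-complete for constant-sum games with two payoff values.
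\end{abstract}

\section{Introduction}
Before we know anything else about a strategic situation, we often know how it can end. Perhaps one side wins and the other loses, perhaps a draw is possible, perhaps both succeed or fail together. This paper determines what the list of possible endings implies about the difficulty of repeatedly discarding inferior options.

An \emph{outcome} is a pair $o = (a(o), b(o))$ of integers, the payoffs of the row player and of the column player. A \emph{game} is a non-empty matrix $G$ of outcomes, and we write $A_{rc} = a(G_{rc})$ and $B_{rc} = b(G_{rc})$. Rows and columns are called \emph{strategies}; mixed strategies are not considered. A \emph{subgame} $(I, J)$ consists of a set $I$ of rows and a set $J$ of columns. We use the terminology of \cite{pauly}.\footnote{Many authors say \emph{weak dominance} for our dominance, and \emph{very weak dominance} for our weak dominance.}

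\begin{definition}[Modes of domination]
Let $(I, J)$ be a subgame, and let $r, r' \in I$ be distinct.
\begin{enumerate}
\item $r'$ \emph{strictly dominates} $r$ if $A_{r'c} > A_{rc}$ for all $c \in J$.
\item $r'$ \emph{weakly dominates} $r$ if $A_{r'c} \geq A_{rc}$ for all $c \in J$.
\item $r'$ \emph{dominates} $r$ if it weakly dominates $r$, and $A_{r'c} > A_{rc}$ for some $c \in J$.
\end{enumerate}
A row $r \in I$ is a \emph{never best response} if $A_{rc} < \max_{i \in I} A_{ic}$ for all $c \in J$. For columns, the same notions are defined using $B$.
\end{definition}

\begin{definition}[Modes of elimination]
Each of these four notions gives a mode of elimination, in which a step removes one strategy that is strictly dominated, weakly dominated, dominated or a never best response in the current subgame. In the fifth mode, \emph{simultaneous dominance}, a step removes all currently dominated strategies of both players. A subgame is \emph{reachable} if a sequence of steps leads to it from the full game. A strategy is \emph{eliminable} if it is missing from some reachable subgame.
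\end{definition}

\section{The Computational Problems}
Throughout, $O$ is a fixed, finite and non-empty set of outcomes. A game is \emph{over $O$} if all its entries belong to $O$.

\begin{definition}
The input of $\Strict(O)$ is a game over $O$ and a row $s$. The question is whether $s$ is eliminable by strict dominance. The problems $\Weak(O)$, $\Dom(O)$, $\Resp(O)$ and $\Simul(O)$ ask the same for the other four modes.
\end{definition}

In \cite{pauly}, the prefix $k$- restricts a problem to games with at most $k$ payoff values, and the prefix \textsc{Z}- restricts it to constant-sum games. Only the order of each player's payoffs matters, so $k$- corresponds to $O = \{0, \ldots, k-1\}^2$, and $k$-\textsc{Z}- to $O = \{(i, k-1-i) \mid 0 \leq i < k\}$. We call two sets of outcomes \emph{equivalent} if they differ by a strictly increasing relabelling of each coordinate. The complexity of our problems turns out to depend on the following features of $O$.

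\begin{definition}
\label{def:features}
\begin{enumerate}
\item $O$ is \emph{trivial} if $a$ or $b$ is constant on $O$.
\item $O$ is \emph{jointly varying} if $a(p) = a(q) \Leftrightarrow b(p) = b(q)$ for all $p, q \in O$.
\item A \emph{conflict} is a pair $(p, q) \in O^2$ with $a(p) > a(q)$ and $b(p) < b(q)$.
\item A \emph{fork} is a triple $(p, q, w) \in O^3$ where $(p, q)$ is a conflict, $a(w) < a(p)$ and $b(w) < b(q)$.
\item A \emph{square} is a tuple $(w, x, y, z) \in O^4$, with repetitions allowed, such that
$$a(w) < a(y), \quad a(x) < a(z), \quad b(w) < b(x), \quad b(y) < b(z).$$
This says that in the game $\left(\begin{smallmatrix} w & x \\ y & z \end{smallmatrix}\right)$, each player's second strategy strictly dominates the first.
\end{enumerate}
\end{definition}

\section{Previous and new Results}
All five problems belong to $NP$, since an elimination sequence is a short certificate. Several $NP$-completeness results on iterated elimination are due to Gilboa, Kalai and Zemel \cite{gkz93}, and Conitzer and Sandholm \cite{conitzer} proved that $2$-$\Dom$ is $NP$-complete. Brandt, Brill, Fischer and Harrenstein \cite{bbfh} strengthened this to $\Dom(\{(0,0), (0,1), (1,0)\})$, and showed that \textsc{Z}-$\Dom$ is in $P$. The $P$-hardness of $6$-\textsc{Z}-$\Weak$ goes back to \cite{knuth}.

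The closest work is that of Pauly \cite{pauly}. He places $2$-\textsc{Z}-$\Strict$ in $L$, and \textsc{Z}-$\Weak$ and \textsc{Z}-$\Dom$ in $P$. He shows that $2$-$\Strict$, $3$-\textsc{Z}-$\Strict$ and $k$-$\Resp$ ($k \geq 2$) are $NL$-complete, and that $3$-$\Weak$ is $NP$-complete. He obtains $P$-completeness for $3$-$\Strict$, $4$-\textsc{Z}-$\Strict$, $2$-$\Simul$, and the $3$-\textsc{Z}-versions of $\Weak$, $\Dom$ and $\Simul$. The $2$-\textsc{Z}-versions of these last three problems are left open there, as is $2$-$\Weak$.\footnote{Theorem numbers and open cases are quoted from the preprint \cite{pauly}. The journal version \cite{pauly16}, whose full text we have not compared, also leaves cases unclassified, and recasts them as questions about elimination orders on graphs.}

We classify all five problems for all finite sets of outcomes.

\begin{theorem}
\label{thm:main}
Let $O$ be a finite non-empty set of outcomes.
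\begin{enumerate}
\item $\Weak(O)$ and $\Dom(O)$ are in $AC^0$ if $O$ is trivial. They are $P$-complete if $O$ is non-trivial and jointly varying. They are $NP$-complete in all other cases.
\item $\Simul(O)$ is in $AC^0$ if $O$ is trivial, and $P$-complete otherwise.
\item $\Strict(O)$ is in $AC^0$ if $O$ has no square. It is also in $AC^0$ if $O$ has no conflict and one of $a, b$ takes at most two values on $O$. It is $NL$-complete if $O$ is equivalent to $\{0,1\}^2$ or to $\{(0,2), (1,1), (2,0)\}$. It is $P$-complete in all other cases.
\item $\Resp(O)$ is $NL$-complete if $O$ has a fork, and in $AC^0$ otherwise.
\end{enumerate}
\end{theorem}

Part 1 consists of Theorems \ref{thm:trivial}, \ref{thm:jointly}, \ref{thm:phard} and \ref{thm:np}, and part 2 of Theorems \ref{thm:trivial}, \ref{thm:easyp} and \ref{thm:phard}. Part 3 consists of Theorems \ref{thm:strictac}, \ref{thm:pauly}, \ref{thm:easyp} and \ref{thm:strictp}. Its two $NL$-complete cases are Pauly's; what we add is the classification of every other set. Part 4 is Theorem \ref{thm:response}. Taking $O \subseteq \{0,1\}^2$ answers the questions of \cite{pauly}.

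\begin{corollary}
$2$-\textsc{Z}-$\Weak$, $2$-\textsc{Z}-$\Dom$ and $2$-\textsc{Z}-$\Simul$ are $P$-complete. $2$-$\Weak$ and $2$-$\Dom$ are $NP$-complete, and remain so if any one of the four outcomes is forbidden.
\end{corollary}

The following table gives some instances of the theorem. We abbreviate $(i,j)$ by $ij$, and all entries other than $AC^0$ denote completeness.
$$\begin{array}{l|cccc}
O & \Strict & \Resp & \Simul & \Weak,\ \Dom \\
\hline
01, 10 & AC^0 & AC^0 & P & P \\
00, 11 & AC^0 & AC^0 & P & P \\
00, 01, 11 & AC^0 & AC^0 & P & NP \\
01, 10, 11 & AC^0 & AC^0 & P & NP \\
00, 01, 10 & AC^0 & NL & P & NP \\
00, 01, 10, 11 & NL & NL & P & NP \\
02, 11, 20 & NL & NL & P & P \\
00, 11, 22 & P & AC^0 & P & P
\end{array}$$

\section{Complexity classes and their complete problems}
\label{sec:classes}
Hardness refers to logarithmic space many-one reductions. A game over $O$ is a finite structure whose elements are the rows and columns, with one binary relation for each outcome. First-order definable properties of such structures are in uniform $AC^0$, which is contained in $L$ \cite{immerman}. All our $AC^0$ bounds are obtained in this way.

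For $NP$ we reduce from \textsc{3SAT}. For $NL$ we use \textsc{CycleReach}, which asks whether a cycle can be reached from a given vertex of a directed graph. It is $NL$-complete \cite[Theorem 4.7]{pauly}. So is its complement, because $NL$ is closed under complementation (see \cite{immerman}). For $P$ we use the following form of the monotone circuit value problem.

\begin{definition}[Alternating circuits]
A \emph{circuit} is a directed acyclic graph with vertices labelled \textsc{And} or \textsc{Or}, in which both labels occur and every edge joins vertices with different labels. We write $i \to j$ if $i$ is an input of $j$. An \textsc{And} vertex is true iff all its inputs are true, and an \textsc{Or} vertex is true iff at least one of its inputs is. In-degrees are arbitrary and may be $0$.
\end{definition}

Deciding whether a designated vertex is true is $P$-complete \cite{goldschlager}. Constants are vertices without inputs, and alternation is achieved by subdividing edges. By appending a vertex with one input, we may also prescribe the label of the designated vertex.

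\begin{definition}[Simulation]
Suppose a game has a row $s_i$ for each \textsc{And} vertex $i$ and a column $t_j$ for each \textsc{Or} vertex $j$ of a circuit. It \emph{simulates} the circuit in a given mode if the following holds in every reachable subgame.
\begin{enumerate}
\item A remaining row $s_i$ can be removed in the next step iff all $t_j$ with $j \to i$ are gone.
\item A remaining column $t_j$ can be removed in the next step iff some $s_i$ with $i \to j$ is gone.
\end{enumerate}
\end{definition}

In such a game, the strategy of a vertex is eliminable iff the vertex is true. Indeed, induction on the number of steps shows that the strategy of a false vertex is never removed. Induction along the circuit shows that a maximal sequence removes the strategies of all true vertices.

A simulation therefore proves $P$-hardness for a designated column as well as for a designated row. This allows us to exchange the players when constructing one. The conditions in Theorem \ref{thm:main} are invariant under this exchange. Note that the two middle entries of a square trade places.

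\section{Inside $NL$}
\begin{theorem}
\label{thm:trivial}
If $O$ is trivial, then $\Weak(O)$, $\Dom(O)$ and $\Simul(O)$ are in $AC^0$.
\begin{proof}
If $a$ is constant, no row is ever dominated, and if $b$ is constant, no column is. Under dominance and simultaneous dominance, $s$ is thus eliminable iff it is dominated in the full game.

Under weak dominance, $s$ is eliminable iff $A_{rc} \geq A_{sc}$ for some row $r \neq s$ and some column $c$. Necessity is clear. For sufficiency, $r$ weakly dominates $s$ at once if $a$ is constant. If $b$ is constant, we first remove all columns other than $c$. Both criteria are first-order.
\end{proof}
\end{theorem}

For strict dominance we need the familiar description of the surviving strategies as a greatest fixed point. For a set $J$ of columns, let $U(J)$ be the set of rows $r$ of the full game for which no row $r'$ of the full game satisfies $A_{r'c} > A_{rc}$ for all $c \in J$. For a set $I$ of rows, define the set $V(I)$ of columns symmetrically. Call $(I, J)$ \emph{stable} if $I \subseteq U(J)$ and $J \subseteq V(I)$.

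\begin{lemma}
\label{lem:core}
The following holds for strict dominance.
\begin{enumerate}
\item If $(I, J)$ is reachable, every row outside $I$ is strictly dominated on $J$ by a row in $I$, and likewise for columns.
\item All maximal sequences end in the same subgame $(I^*, J^*)$. It is the largest stable pair, and satisfies $I^* = U(J^*)$ and $J^* = V(I^*)$.
\end{enumerate}
\begin{proof}
Strict domination is transitive and persists when strategies of the opponent are removed. This gives 1 by induction. Let $(I^*, J^*)$ be the end of a maximal sequence. By 1, we have $U(J^*) \subseteq I^*$. If a row in $I^*$ were strictly dominated on $J^*$ by any row, then by 1 it would be so by a row in $I^*$, contradicting maximality. Hence $I^* = U(J^*)$, and similarly $J^* = V(I^*)$. Finally, no member of a stable pair can be the first of its members to be removed. So $(I^*, J^*)$ contains every stable pair.
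\end{proof}
\end{lemma}

\begin{theorem}
\label{thm:strictac}
$\Strict(O)$ is in $AC^0$ in each of the following cases.
\begin{enumerate}
\item $O$ has no square.
\item $O$ has no conflict, and one of $a, b$ takes at most two values on $O$.
\end{enumerate}
\begin{proof}
We give a family of candidate pairs which includes $(I^*, J^*)$, and whose members are defined by fixed first-order formulas with at most two strategies as parameters. By Lemma \ref{lem:core}, $s$ is not eliminable iff it belongs to a stable candidate. This is a first-order condition.

Assume that there is no square, and take a maximal sequence. If it is empty, $(I^*, J^*)$ is the full game. Suppose that its last step removes a column $c$, which is strictly dominated by $c'$. Put
$$I_{c,c'} = \{r \mid B_{rc} < B_{rc'}\}.$$
Then $I^* \subseteq I_{c,c'}$. If there were a row $r \in I_{c,c'} \setminus I^*$, then Lemma \ref{lem:core}.1, applied just before the last step, would give $r' \in I^*$ with $A_{rc} < A_{r'c}$ and $A_{rc'} < A_{r'c'}$. Since $r, r' \in I_{c,c'}$, the tuple $(G_{rc}, G_{rc'}, G_{r'c}, G_{r'c'})$ would be a square. Hence $(I^*, J^*) = (I_{c,c'}, V(I_{c,c'}))$. If the last step removes a row, the symmetric description applies. As candidates we take the full game and all pairs of these two forms.

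In the second case, suppose that $a$ takes only the values $0$ and $1$; the candidates for $b$ are symmetric. Let $Z$ be the set of rows with payoff $0$ against every column. Assume that a remaining row $r$ has $A_{rc} = 1$, and that $c$ is eliminated by $c'$. Then $B_{rc} < B_{rc'}$, and the absence of conflicts forces $A_{rc'} = 1$. Thus a row outside $Z$ always has payoff $1$ against some remaining column, and is never removed. The rows in $Z$ have identical payoffs, so $I^* = U(J^*)$ contains all or none of them. Two candidates $(I, V(I))$ suffice, where $I$ consists either of all rows or of all rows outside $Z$.
\end{proof}
\end{theorem}

\begin{theorem}[Pauly {\cite[Theorems 5.2 and 5.3]{pauly}}]
\label{thm:pauly}
$\Strict(O)$ is $NL$-complete if $O$ is equivalent to $\{0,1\}^2$ or to $\{(0,2), (1,1), (2,0)\}$.
\end{theorem}

The link between never best responses and \textsc{CycleReach} in the next proof also comes from \cite{pauly}. The new point is that without a fork only cycles within a bounded distance matter. This resembles the first-order definability of reachability in tournaments \cite{tantau}.

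\begin{theorem}
\label{thm:response}
$\Resp(O)$ is $NL$-complete if $O$ has a fork, and in $AC^0$ otherwise.
\begin{proof}
For a strategy $v$, let $m(v)$ be the highest payoff that the other player can obtain against $v$ in the full game. The \emph{response graph} is the bipartite directed graph on the strategies with an edge from $u$ to $v$ iff $u$ obtains $m(v)$ against $v$.

Suppose that a subgame contains all predecessors of its members. Then a member is a never best response iff it has no successor in the subgame, and removing such a member preserves the supposition. Elimination is therefore the repeated deletion of vertices without successors. So $s$ is eliminable iff no cycle can be reached from $s$, and $\Resp(O)$ is in $NL$.

Let $(p, q, w)$ be a fork. Take an instance of \textsc{CycleReach}, which we may assume to have no loops, and subdivide every edge. Regard the original vertices as rows and the subdividing ones as columns. Add a new directed cycle $r_1, c_1, r_2, c_2$, with edges from the row $r_1$ to all old columns and from the column $c_1$ to all old rows. The new vertices cannot be reached from the old ones, so the answer is unchanged. Every vertex now has a predecessor, and there is no cycle of length $2$. Put
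$$G_{rc} = \begin{cases} p & \text{if there is an edge from $r$ to $c$,} \\ q & \text{if there is an edge from $c$ to $r$,} \\ w & \text{otherwise.} \end{cases}$$
Each column contains $p$, and $a(p) > a(q), a(w)$. Each row contains $q$, and $b(q) > b(p), b(w)$. Hence our graph is the response graph of $G$, which proves $NL$-hardness.

Now assume that there is no fork, and let $K = |O|$. Call a path $v_0, \ldots, v_n$ of distinct vertices \emph{induced} if the edges $v_{i-1} \to v_i$ are the only directed edges among its vertices. We claim that an induced path in a response graph has $n \leq 2K^2 + K$.

Let $o_i$ be the outcome when $v_{i-1}$ and $v_i$ are played. For $1 \leq i < n$, let $P_i$ be the owner of $v_i$ and $Q_i$ the other player. The edges $v_{i-1} \to v_i \to v_{i+1}$ and the missing edge $v_{i+1} \to v_i$ give:
\begin{enumerate}
\item $Q_i$ obtains $m(v_i)$ in $o_i$, and less than that in $o_{i+1}$.
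\item $P_i$ obtains $m(v_{i+1})$ in $o_{i+1}$.
\end{enumerate}
Call $i$ a \emph{turn} if $P_i$ obtains more in $o_{i+1}$ than in $o_i$. At a turn, these two outcomes form a conflict in one of the two orders. At any other index, $a + b$ strictly decreases from $o_i$ to $o_{i+1}$. So at most $K - 1$ consecutive indices fail to be turns.

Suppose that $i < j$ are turns of equal parity with $o_{i+1} = o_{j+1}$. By 2, we have $m(v_{i+1}) = m(v_{j+1})$. The strategies $v_i$ and $v_{j+1}$ belong to different players, and no edge joins them, since $j + 1 \geq i + 3$. In their outcome $w$, player $P_i$ thus obtains less than $m(v_{j+1})$, which is the payoff of $P_i$ in $o_{i+1}$. Player $Q_i$ obtains less than $m(v_i)$, which is the payoff of $Q_i$ in $o_i$. So $w$ completes the conflict at $i$ to a fork, a contradiction. There are therefore at most $2K$ turns, and $n - 1 \leq 2K + (2K+1)(K-1)$. This proves the claim.

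If a cycle can be reached from $s$, there is a path $s = v_0, \ldots, v_\ell$ of distinct vertices with an edge from $v_\ell$ to some $v_h$, $h < \ell$. Choose one with $\ell$ minimal. The segments $v_0, \ldots, v_{h-1}$ (possibly empty) and $v_h, \ldots, v_{\ell-1}$ are both induced. Indeed, a backward edge within either would close a cycle earlier, and an additional forward edge would shorten the path without skipping $v_h$. Hence $\ell \leq 2(2K^2 + K + 1)$. The existence of such a path of bounded length is first-order.
\end{proof}
\end{theorem}

\section{$P$-completeness}
We treat the upper bounds first and the reductions afterwards. For strict dominance, Lemma \ref{lem:core} lets us follow any maximal sequence, and for simultaneous dominance there is only one. This gives the following known fact.

\begin{theorem}
\label{thm:easyp}
$\Strict(O)$ and $\Simul(O)$ are in $P$.
\end{theorem}

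For jointly varying payoffs we adapt the constant-sum algorithms of \cite{pauly, bbfh}, which rest on shielding suitable strategies from elimination. Let $X$ be a set of strategies. An \emph{$X$-step} removes a weakly dominated strategy outside $X$. Two games containing $X$ are \emph{$X$-isomorphic} if there are bijections between their rows and between their columns which preserve outcomes and fix each member of $X$. For $X = \emptyset$, the next lemma is the order independence theorem of \cite{gkz90}; see also \cite{marx}. The proof is a standard confluence argument, as in \cite{apt}.

\begin{lemma}
\label{lem:confluence}
Let $G$ be a game over a jointly varying set. Any two maximal sequences of $X$-steps from $G$ end in $X$-isomorphic games.
\begin{proof}
We use induction on the number of strategies. If no $X$-step is possible, there is nothing to show. Otherwise let the sequences begin by removing $\sigma$ and $\tau$. If $\sigma = \tau$, the induction hypothesis applies to $G - \sigma$.

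Suppose that $\sigma$ and $\tau$ weakly dominate each other. As payoffs vary jointly, they are \emph{duplicates}: they have the same outcome against every strategy of the opponent. Renaming $\tau$ as $\sigma$ is then an $X$-isomorphism from $G - \sigma$ to $G - \tau$. It carries the rest of the first sequence to a maximal sequence from $G - \tau$, and the induction hypothesis applies.

In the remaining case, $\tau$ is still weakly dominated in $G - \sigma$. This is clear unless $\sigma$ weakly dominates $\tau$. If it does, the strategy weakly dominating $\sigma$ differs from $\tau$, and weakly dominates $\tau$ by transitivity. In the same way, $\sigma$ is weakly dominated in $G - \tau$. Extend $G - \sigma - \tau$ by a maximal sequence of $X$-steps. By the induction hypothesis for $G - \sigma$ and $G - \tau$, its end is $X$-isomorphic to the ends of both given sequences.
\end{proof}
\end{lemma}

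\begin{theorem}
\label{thm:jointly}
If $O$ is jointly varying, then $\Weak(O)$ and $\Dom(O)$ are in $P$.
\begin{proof}
Let $G_X$ be the end of some maximal sequence of $X$-steps, which can be computed in polynomial time. For rows $r, s \in X$, Lemma \ref{lem:confluence} shows that whether $r$ weakly dominates $s$ in $G_X$ does not depend on the sequence.

Under weak dominance, $s$ is eliminable iff some row $r \neq s$ weakly dominates $s$ in $G_{\{r,s\}}$. Sufficiency is immediate. Conversely, if some sequence eliminates $s$ by $r$, then all earlier steps are $\{r,s\}$-steps. Extend these to a maximal sequence of $\{r,s\}$-steps. At its end, $r$ still weakly dominates $s$.

Under dominance, we claim that $s$ is eliminable iff there are a row $r$ and a column $c$ with $A_{rc} > A_{sc}$ such that $r$ weakly dominates $s$ in $G_X$, where $X = \{r, s, c\}$. Necessity follows as before, with $c$ a column providing the strict inequality when $s$ is removed.

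For sufficiency, remove dominated strategies outside $X$ as long as possible, and call the result $H$. Any $X$-step from $H$ removes a strategy that is weakly dominated but not dominated, and hence is a duplicate of another. Removing a duplicate changes neither domination nor weak domination among the other strategies. By induction, a maximal sequence of $X$-steps from $H$ removes only duplicates. Its end is $X$-isomorphic to $G_X$, so $r$ weakly dominates $s$ there, and therefore already in $H$. Since $c$ belongs to $H$, the row $r$ dominates $s$ in $H$.

Both criteria can be tested by trying all $r$ and $c$.
\end{proof}
\end{theorem}

We turn to hardness. Every non-trivial $O$ contains two outcomes that differ in both coordinates. To see this, take two outcomes with different values of $a$. If they agree in $b$, take a third with another value of $b$; it differs in $a$ from one of the two. Fix two such outcomes, and name them once for each player:
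\begin{equation}
\label{eq:pair}
\{\alpha^+, \alpha^-\} = \{\beta^+, \beta^-\}, \qquad a(\alpha^+) > a(\alpha^-), \qquad b(\beta^+) > b(\beta^-).
\end{equation}
The constructions will work whether the players agree ($\alpha^+ = \beta^+$) or disagree ($\alpha^+ = \beta^-$).

In a \emph{game with regions}, the strategies of each player are partitioned into regions, and a strategy may only be eliminated by a member of its own region. This device, and the idea of enforcing it through auxiliary strategies, are taken from \cite{bbfh}. We need a version that uses only the two outcomes in \eqref{eq:pair}.

\begin{lemma}
\label{lem:regions}
Let $O$ be non-trivial. A game with regions over $O$ can be extended in logarithmic space to an ordinary game over $O$ that has the same elimination sequences under weak dominance, under dominance and under simultaneous dominance.
\begin{proof}
Let the regions be $R_1, \ldots, R_k$ for the rows and $C_1, \ldots, C_l$ for the columns, and put $N = \max(k, l) + 3$. Add rows $h_\mu$ and columns $g_\mu$ for $\mu \in \mathbb{Z}/N\mathbb{Z}$, called \emph{guards}. The new cells with outcome $\alpha^+$ are:
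\begin{enumerate}
\item $(h_\mu, g_\mu)$ and $(h_\mu, g_{\mu+1})$ for all $\mu$,
\item $(r, g_0)$ and $(r, g_{i+1})$ for $r \in R_i$,
\item $(h_0, c)$ and $(h_{j+1}, c)$ for $c \in C_j$.
\end{enumerate}
All other new cells have outcome $\alpha^-$. The \emph{signature} of a strategy is the set of indices of the opposing guards against which it yields $\alpha^+$. Every signature has two elements. They are cyclically adjacent for a guard, and not adjacent for an old strategy. Two distinct strategies of one player have the same signature iff they are old and lie in the same region.

If two strategies of one player have different signatures, they yield $(\alpha^+, \alpha^-)$ against one guard and $(\alpha^-, \alpha^+)$ against another. Neither player is indifferent between these outcomes, so neither strategy weakly dominates the other while all guards are present. Consequently no guard is ever removed, and eliminations take place only within regions. Members of one region agree against all guards, so comparisons between them are the same as in the old game.
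\end{proof}
\end{lemma}

In both of the following reductions, the column of an \textsc{Or} vertex has one potential dominator for each input. This idea appears in the proof of \cite[Theorem 6.7]{pauly}.

\begin{theorem}
\label{thm:phard}
If $O$ is non-trivial, then $\Weak(O)$, $\Dom(O)$ and $\Simul(O)$ are $P$-hard.
\begin{proof}
By Lemma \ref{lem:regions}, it suffices to construct from a circuit $C$ a game with regions $G(C)$ that simulates $C$ in all three modes. Each \textsc{And} vertex $i$ contributes two row regions, $\{s_i, s_i'\}$ and $\{e_i\}$. Each \textsc{Or} vertex $j$ contributes the column region $\{t_j\} \cup \{t_j^k \mid k \to j\}$. There is one more column region, $\{f\}$. The outcomes are as follows.
$$\begin{array}{ll|ccc}
 & & f & t_j & t_j^k \\
\hline
\text{$i$, $j$ not adjacent:} & s_i & \alpha^- & \alpha^+ & \alpha^+ \\
 & s_i' & \alpha^+ & \alpha^+ & \alpha^+ \\
\hline
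j \to i\text{:} & s_i & \alpha^- & \alpha^+ & \beta^+ \\
 & s_i' & \alpha^+ & \alpha^- & \beta^+ \\
\hline
i \to j\text{:} & s_i & \alpha^- & \beta^+ & \begin{cases} \beta^- & k = i \\ \beta^+ & k \neq i \end{cases} \\
 & s_i' & \alpha^+ & \alpha^+ & \alpha^+ \\
\hline
\text{all $i$, $j$:} & e_i & \alpha^- & \beta^- & \begin{cases} \beta^+ & k = i \\ \beta^- & k \neq i \end{cases}
\end{array}$$
Only two outcomes occur. So $\alpha^+$ is best possible for the row player, and $\beta^+$ for the column player.
\begin{description}
\item[$f$, $e_i$] These are alone in their regions, and are never removed.

\item[$s_i'$] This row is better than $s_i$ against $f$, and is never removed.

\item[$t_j^k$] Against $e_k$, this column is better than all others in its region. It is never removed.

\item[$s_i$] This row is better than $s_i'$ against precisely the columns $t_j$ with $j \to i$, and worse against $f$. Thus it is weakly dominated iff all those $t_j$ are gone, and it is then also dominated.

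\item[$t_j$] For each $k \to j$, this column is better than $t_j^k$ against precisely one row, namely $s_k$, and worse against $e_k$. Thus it is weakly dominated iff some $s_k$ with $k \to j$ is gone, and it is then also dominated.
\end{description}
Hence $G(C)$ simulates $C$. The table can be written down in logarithmic space.
\end{proof}
\end{theorem}

For strict dominance, an \textsc{Or} vertex will be built from a square in which one player strictly prefers $z$ to $w$. The next lemma explains why constant-sum games with three values are exceptional.

\begin{lemma}
\label{lem:antichain}
Suppose that $O$ has a square, and that every square $(w, x, y, z)$ satisfies $a(w) \geq a(z)$ and $b(w) \geq b(z)$. Then $O$ is equivalent to $\{(0,2), (1,1), (2,0)\}$.
\begin{proof}
Fix a square $(w, x, y, z)$. The hypothesis gives
$$a(x) < a(w) < a(y), \qquad b(y) < b(w) < b(x).$$
It remains to show that every $o \in O$ is one of $x, w, y$. Consider the conditions
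$$\text{(i)} \quad a(o) > a(x) \text{ and } b(o) > b(y), \qquad \qquad \text{(ii)} \quad a(o) < a(y) \text{ and } b(o) < b(x).$$
If (i) holds, then $(w, x, y, o)$ is a square. So $o \leq w$ in both coordinates, and (ii) holds. If (ii) holds, then $(o, x, y, w)$ is a square. So $o \geq w$ in both coordinates, and (i) holds. Either condition therefore implies $o = w$.

If both fail, then either $a(o) \leq a(x)$ and $b(o) \geq b(x)$, or $a(o) \geq a(y)$ and $b(o) \leq b(y)$. Take the first alternative. If $a(o) < a(x)$, then $(w, o, y, x)$ is a square with $b(w) < b(x)$. If $b(o) > b(x)$, then $(x, o, y, w)$ is a square with $a(x) < a(w)$. Both are excluded, so $o = x$. The second alternative gives $o = y$ after exchanging the players.
\end{proof}
\end{lemma}

\begin{theorem}
\label{thm:strictp}
If $O$ is covered neither by Theorem \ref{thm:strictac} nor by Theorem \ref{thm:pauly}, then $\Strict(O)$ is $P$-hard.
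\begin{proof}
There is a square, so $a$ and $b$ each take at least two values. They cannot both take exactly two, since the square would then make $O$ equivalent to $\{0,1\}^2$. After exchanging the players if necessary, we may assume that $b$ takes at least three values, that there is a square $(w, x, y, z)$ with
$$a(w) < a(z),$$
and that one of the following holds:
\begin{enumerate}
\item[(I)] $a$ takes at least three values.
\item[(II)] $a$ takes exactly two values, and there is a conflict $(p, q)$.
\end{enumerate}
Indeed, if both coordinates take at least three values, Lemma \ref{lem:antichain} supplies the square. Otherwise let $a$ be the coordinate with two values. Then every square has $a(w) < a(z)$, and there is a conflict because Theorem \ref{thm:strictac} does not apply. In case (II), the outcomes $p, y, z$ have the higher value of $a$, and $q, w, x$ have the lower.

Choose $\beta_0, \beta_1, \beta_2 \in O$ with $b(\beta_0) < b(\beta_1) < b(\beta_2)$, where $\beta_0$ minimizes and $\beta_2$ maximizes $b$. In case (I), choose $\alpha_0, \alpha_1, \alpha_2$ in the same way for $a$. Let $o_0, o_1, o_2, o_3 \in O$ be a minimizer of $a$, a maximizer of $a$, a minimizer of $b$ and a maximizer of $b$.

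Given a circuit, we use rows $s_i, s_i'$ for each \textsc{And} vertex $i$, and columns $t_j$ and $t_j^k$ (where $k \to j$) for each \textsc{Or} vertex $j$. Their outcomes are as follows.
$$\begin{array}{ll|cc}
 & & t_j & t_j^k \\
\hline
\text{$i$, $j$ not adjacent:} & s_i & w & x \\
 & s_i' & y & z \\
\hline
i \to j\text{:} & s_i & w & \begin{cases} w & k = i \\ x & k \neq i \end{cases} \\
 & s_i' & y & z \\
\hline
j \to i\text{, case (I):} & s_i & \beta_0 & x \\
 & s_i' & \beta_0 & z \\
\hline
j \to i\text{, case (II):} & s_i & p & q \\
 & s_i' & y & z
\end{array}$$
For each $\mu \in \mathbb{Z}/4\mathbb{Z}$, we add a guard column $g_{n,\mu}$ for every \textsc{And} vertex $n$, and a guard row $h_{l,\mu}$ for every \textsc{Or} vertex $l$. The remaining outcomes are:
\begin{enumerate}
\item Against $h_{l,\mu}$, the columns $(t_j, t_j^k)$ yield $(\beta_1, \beta_2)$ if $l = j$, and $(\beta_0, \beta_1)$ otherwise.
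\item Against $g_{n,\mu}$, in case (I), the rows $(s_i, s_i')$ yield $(\alpha_1, \alpha_2)$ if $n = i$, and $(\alpha_0, \alpha_1)$ otherwise. In case (II) they always yield $(w, y)$.
\item The cell $(h_{l,\mu}, g_{n,\nu})$ has outcome $o_{\mu + \nu}$.
\end{enumerate}
The game is computable in logarithmic space. We check that it simulates the circuit.
\begin{description}
\item[Guards] Each guard gives its owner the maximal payoff against some opposing guard. So no guard can be the first guard to be removed, and all of them stay. Each guard also gives the minimal payoff against some opposing guard, so it never strictly dominates anything.

\item[$s_i'$, $t_j^k$] These give the maximal payoff against $g_{i,0}$ and $h_{j,0}$ respectively, and are never removed.

\item[$t_j$] Apart from guards, only the columns $t_j^k$ are better than $t_j$ against $h_{j,0}$. So these are the only possible dominators. Against $s_k$, the columns $t_j$ and $t_j^k$ tie. Against any other row, their pair of outcomes is one of
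$$(w, x), \ (y, z), \ (\beta_0, x), \ (\beta_0, z), \ (p, q), \ (\beta_0, \beta_1), \ (\beta_1, \beta_2),$$
and $b$ strictly increases in each. Thus $t_j$ is strictly dominated iff some $s_k$ with $k \to j$ is gone.

\item[$s_i$] Against a column $t_j$ with $j \to i$, the rows $s_i$ and $s_i'$ tie. Against any other column, their pair of outcomes is one of
$$(w, y), \ (x, z), \ (w, z), \ (q, z), \ (\alpha_0, \alpha_1), \ (\alpha_1, \alpha_2),$$
where $(q, z)$ occurs only in case (II). In each, $a$ strictly increases. So $s_i$ is strictly dominated once all $t_j$ with $j \to i$ are gone. Suppose that such a $t_j$ remains. In case (I), the guard $g_{i,0}$ leaves $s_i'$ as the only possible dominator, and $t_j$ rules it out. In case (II), $s_i$ has the maximal payoff against $t_j$. In neither case is $s_i$ strictly dominated. \qedhere
\end{description}
\end{proof}
\end{theorem}

\section{$NP$-completeness}
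If $O$ is not jointly varying, one player is indifferent between two outcomes which the other tells apart. We use them to feed a free choice into the game of Theorem \ref{thm:phard}. Under weak dominance the choice is between two equally good rows, as in \cite[Theorem 7.1]{pauly}. Under dominance it arises because one elimination can destroy the strict inequality needed for another, the effect which also underlies the reductions in \cite{conitzer, bbfh}.

\begin{theorem}
\label{thm:np}
If $O$ is neither trivial nor jointly varying, then $\Weak(O)$ and $\Dom(O)$ are $NP$-complete.
\begin{proof}
We reduce from \textsc{3SAT}. The reduction will provide both a row and a column that are eliminable iff the formula is satisfiable. We may therefore exchange the players, and assume that there are $u, v \in O$ with
$$a(u) = a(v), \qquad b(u) < b(v).$$
We also fix outcomes as in \eqref{eq:pair}. By Lemma \ref{lem:regions}, it suffices to construct a game with regions.

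Let $C$ be the following circuit. For every variable, each of its two literals $\lambda$, $\neg\lambda$ is an \textsc{And} vertex without inputs. Each clause is an \textsc{Or} vertex whose inputs are its literals. An \textsc{And} vertex $\rho$ has all clauses as inputs, and an \textsc{Or} vertex $\omega$ has $\rho$ as its only input.

Take the game $G(C)$ from Theorem \ref{thm:phard}, and overwrite the rows $s_\lambda$ and $s_\lambda'$ for every literal $\lambda$. The row $s_\lambda$ now yields $u$ against the columns $t_j^\lambda$, and $v$ against all other columns. The row $s_\lambda'$ yields $v$ throughout. The rest of the construction depends on the mode.
\begin{description}
\item[Weak dominance] Delete the rows $s_\lambda'$ for all literals, and make $\{s_\lambda, s_{\neg\lambda}\}$ a region for each variable. Its two members give the row player the same constant payoff. Either one can be removed, after which the other is alone in its region and stays.

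\item[Dominance] Keep the regions $\{s_\lambda, s_\lambda'\}$, and add a column region $\{c_\lambda, c_\lambda'\}$ for each literal, with these outcomes:
$$\begin{array}{c|cc}
 & c_\lambda & c_\lambda' \\
\hline
s_\lambda, \ s_{\neg\lambda}' & \alpha^+ & \beta^+ \\
s_\lambda', \ s_{\neg\lambda} & \alpha^- & \beta^+ \\
\text{all other rows} & \beta^- & \beta^+
\end{array}$$
The column $c_\lambda'$ dominates $c_\lambda$ at all times, with strict inequality against $e_\rho$. For the row player, $s_\lambda$ is better than $s_\lambda'$ against $c_\lambda$, worse against $c_{\neg\lambda}$, and equally good elsewhere. To remove $s_\lambda$, it is thus necessary that $c_\lambda$ is gone and $c_{\neg\lambda}$ is present. Hence $s_\lambda$ and $s_{\neg\lambda}$ cannot both be removed. On the other hand, given a truth assignment, we can remove first $c_\lambda$ and then $s_\lambda$ for every true literal $\lambda$.
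\end{description}
In both modes we have established the following.
\begin{enumerate}
\item No sequence removes both $s_\lambda$ and $s_{\neg\lambda}$.
\item For every truth assignment, some sequence removes $s_\lambda$ for all true literals $\lambda$.
\end{enumerate}

The analysis in Theorem \ref{thm:phard} remains valid for the regions of the \textsc{Or} vertices and for $\{s_\rho, s_\rho'\}$. Indeed, $f$ and all $e_i$ are still never removed. Against an overwritten row, $t_j$ and $t_j^k$ have the same outcome, except that $t_j$ is better than $t_j^\lambda$ against $s_\lambda$, as it was before. The added columns do not distinguish $s_\rho$ from $s_\rho'$. So the column $t_j$ of a clause can be removed iff $s_\lambda$ is gone for one of its literals. The row $s_\rho$ can be removed iff the columns $t_j$ of all clauses are gone, and $t_\omega$ can be removed iff $s_\rho$ is gone.

If the formula is satisfiable, 2 therefore allows us to remove $s_\rho$ and then $t_\omega$. Conversely, suppose that a sequence removes $s_\rho$ or $t_\omega$. Then the set of literals $\lambda$ for which it removes $s_\lambda$ meets every clause. By 1, this set extends to a truth assignment, which satisfies the formula.
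\end{proof}
\end{theorem}

\section{Conclusions}
Jointly varying payoffs are known as a sufficient condition for the order of elimination to be essentially irrelevant. Unless $P = NP$, they also mark the exact boundary of tractability for dominance and weak dominance among non-trivial finite sets of outcomes. Unless $P = NC$, no non-trivial set admits efficient parallel algorithms for these modes or for simultaneous dominance. Two outcomes are already enough for $P$-hardness, whether the interests of the players are opposed or identical.

For strict dominance, the two $NL$-complete cases found in \cite{pauly} turn out to be isolated: up to equivalence, every other finite set gives a problem that is first-order definable or $P$-complete. Here agreement between the players need not help. Three payoff values give $NL$-completeness when interests are opposed, but $P$-completeness when they coincide. For never best responses the comparison is reversed, with $NL$-completeness in the first case and $AC^0$ in the second.

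Our classification concerns two players and elimination by pure strategies. Under domination by mixed strategies the size of the payoffs matters in addition to their order, and we leave the corresponding classification open.

\begin{thebibliography}{99}
\bibitem{apt} K.~R. Apt. Uniform proofs of order independence for various strategy elimination procedures. \emph{Contributions to Theoretical Economics} 4(1), 2004.

\bibitem{bbfh} F.~Brandt, M.~Brill, F.~Fischer and P.~Harrenstein. On the complexity of iterated weak dominance in constant-sum games. \emph{Theory of Computing Systems} 49(1):162--181, 2011.

\bibitem{conitzer} V.~Conitzer and T.~Sandholm. Complexity of (iterated) dominance. In \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, 88--97, 2005.

\bibitem{gkz90} I.~Gilboa, E.~Kalai and E.~Zemel. On the order of eliminating dominated strategies. \emph{Operations Research Letters} 9(2):85--89, 1990.

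\bibitem{gkz93} I.~Gilboa, E.~Kalai and E.~Zemel. The complexity of eliminating dominated strategies. \emph{Mathematics of Operations Research} 18(3):553--565, 1993.

\bibitem{goldschlager} L.~M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2):25--29, 1977.

\bibitem{immerman} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{knuth} D.~E. Knuth, C.~H. Papadimitriou and J.~N. Tsitsiklis. A note on strategy elimination in bimatrix games. \emph{Operations Research Letters} 7(3):103--107, 1988.

\bibitem{marx} L.~M. Marx and J.~M. Swinkels. Order independence for iterated weak dominance. \emph{Games and Economic Behavior} 18(2):219--245, 1997.

\bibitem{pauly} A.~Pauly. The complexity of iterated strategy elimination. arXiv:0910.5107, 2009.

\bibitem{pauly16} A.~Pauly. The computational complexity of iterated elimination of dominated strategies. \emph{Theory of Computing Systems} 59(1):52--75, 2016.

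\bibitem{tantau} T.~Tantau. A note on the complexity of the reachability problem for tournaments. \emph{Electronic Colloquium on Computational Complexity}, TR01-092, 2001.
\end{thebibliography}

\end{document}
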